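# The optimal cost of accuracy for nonsmooth nonconvex functions with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the computation of approximately stationary points of a nonsmooth nonconvex Lipschitz function on a convex compact set, when a subgradient computed with effort $w$ carries an error of size at most $\theta(w)$. The errors may be adversarial, and $\theta$ is any nonincreasing function. For weakly convex functions (Moreau stationarity) and for regular functions (Goldstein stationarity), we determine up to absolute constants the best dimension-free worst-case accuracy that a given total effort can buy. The lower bounds assume that the initial gap is neither trivially small nor too large relative to the Lipschitz constant. The optimal accuracy is attained by one randomized method, which is not told $\theta$ and uses no function values. Errors that vanish as $w\to\infty$ leave the order of convergence unchanged exactly when $\int_1^\infty\theta(w)w^{-1/2}dw<\infty$. In contrast, methods that never loosen their accuracy gain nothing in the worst case over a well-chosen constant accuracy. For weakly convex functions, the same is true of all deterministic methods.

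**Keywords** Nonsmooth optimization · Nonconvex optimization · Inexact information · Oracle complexity · Multilevel methods

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52 · 65K10

## 1 Introduction

This paper is about the effort needed to find an approximately stationary point of the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is regular and $L$-Lipschitz, and $D$ is convex and compact.

Hare, Sagastizábal and Solodov [13] study (1) when the available subgradients lie in $\partial f(x)+B_{\bar\theta}(0)$, for an unknown bound $\bar\theta$. Assuming in particular that its convexification parameters stay bounded, they show that a proximal bundle method reaches stationarity within $\bar\theta$. In their motivating examples the error can be reduced at a price, and some of their experiments pay this price only as a solution is approached. This raises the question of how much accuracy has to be paid for, and when. To pose it, we let a call with effort $w$ have error at most $\theta(w)$.

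*Example 1 (Discretized derivatives)* Let $f$ be a maximum of smooth functions. Suppose that an active function can be identified, but that its gradient must be approximated by quadrature or by a discretized adjoint equation. The error bound is then typically a power $w^{-q}$ of the work, with $q$ depending on regularity that may be unknown.

*Example 2 (Finitely many fidelities)* If a few codes of different cost and quality are available, $\theta$ is a step function, which need not tend to zero. A single code gives the setting of [13].

Let $\Delta$ bound the initial gap. For a target accuracy $\varepsilon$, put $T=\rho\Delta/\varepsilon^2$ if $f$ is $\rho$-weakly convex, and $T=\Delta/(r\varepsilon)$ for Goldstein stationarity with radius $r$. With the convention $\theta(w)=L$ for $w<1$, define

$$\Phi(b):=\int_0^1\theta(bs^2)\,ds,\qquad \Psi(b):=\inf_{w>0}\Big\{\theta(w)+L\sqrt{w/b}\Big\}.\tag{2}$$

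The following statements hold up to absolute constants, in the worst case over all dimensions and feasible sets, whenever $1\le T\le L^2/\varepsilon^2$.

- The best expected accuracy attainable with total effort $W$ is the solution of $\varepsilon=\Phi(W/T)$. One method attains it for all $\theta$ simultaneously (Theorems 6 and 11).
- For methods whose effort per call never decreases, it is the solution of $\varepsilon=\Psi(W/T)$. For weakly convex functions the same holds for deterministic methods. A constant effort attains it (Theorems 7 and 12).

For instance, if $f$ is weakly convex and $\theta(w)=L/w$, the optimal effort has order $\varepsilon^{-4}$, as with exact information. Every deterministic method, including every deterministic bundle method with any rule for controlling accuracy, needs order $\varepsilon^{-5}$.

Convex bundle methods with nonvanishing errors are analyzed in [16, 23], and with accuracy on demand in [9]. For nonconvex functions, see [2, 13, 20]. The cost of accuracy is optimized within particular families of methods in [1, 24]. With exact information, the upper bounds $O(\rho\Delta L^2\varepsilon^{-4})$ and $O(\Delta L^2r^{-1}\varepsilon^{-3})$ come from [7, 8] and [3, 6, 26]. Matching lower bounds were recently proved by Li and Pan [18] and, for zero-respecting methods, by Kornowski [17].

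Randomizing over levels of accuracy is the idea of multilevel Monte Carlo [12, 22]. It was applied to biased gradient oracles in [14]. Paing and Jacot [21] use it for convex problems with power-law costs, where it saves a power of the accuracy over gradient descent with fixed accuracy. For known $\theta$, our upper bound would follow by combining such an estimator with [6, 7]. To our knowledge, what is new here is the nonconvex lower bounds for arbitrary $\theta$, and the fact that ignorance of $\theta$ costs only a constant factor.

Section 2 introduces the ingredients of the method, Section 3 states it, and Section 4 proves the upper bounds. Section 5 proves the lower bounds. Section 6 discusses consequences and limitations.

### 1.1 General notation and assumptions

The norm $|\cdot|$ is Euclidean, $B_r(x)$ is a closed ball, and $P_X$ is the projection onto $X$. The letters $C$ and $c$ denote positive absolute constants. The set $D$ has nonempty interior, and a point $x^0\in D$ with $f(x^0)-\min_Df\le\Delta$ is given. We write $\partial f$ for the Clarke subdifferential. By regularity and Rademacher's theorem, $\partial f(x)=\{\nabla f(x)\}$ almost everywhere.

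We treat two settings, each with its usual stationarity measure $\mathcal S$.

**(WC)** The function $f+\frac\rho2|\cdot|^2$ is convex, with $\rho>0$, and

$$\mathcal S(x):=2\rho|x-\operatorname{prox}(x)|,\qquad \operatorname{prox}(x):=\arg\min_{y\in D}\{f(y)+\rho|y-x|^2\}.$$

Thus $x$ is within $\mathcal S(x)/(2\rho)$ of a point that is stationary for (1) within $\mathcal S(x)$.

**(RL)** The function $f$ is only regular and Lipschitz, and a radius $r>0$ is given. With $\partial_rf(x):=\operatorname{conv}\bigcup_{y\in B_r(x)}\partial f(y)$,

$$\mathcal S(x):=\min_{g\in\partial_rf(x)}\ \max_{y\in D\cap B_r(x)}\frac{\langle g,x-y\rangle}{r}.$$

If $B_r(x)\subset D$, this is Goldstein's measure $\operatorname{dist}(0,\partial_rf(x))$.

In both settings, $0\le\mathcal S\le L$ on $D$.

## 2 Notation for the ingredients of the method

### 2.1 Available information

An *error profile* is a nonincreasing function $\theta:(0,\infty)\to[0,L]$ that equals $L$ on $(0,1)$. A *call* specifies a point $x\in D$ and an effort $w\ge1$. It returns an estimate of $f(x)$ and a vector

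$$g\in\partial f(x)+B_{\theta(w)}(0).\tag{3}$$

The answer may depend measurably on the whole past, but not on random draws yet to be made. Our algorithms ignore the function values. In the lower bounds the values are exact, and the answer is a fixed function of $(x,w)$. The results are therefore unaffected by errors in the values.

A *method with budget* $W\ge1$ chooses its calls adaptively, possibly at random, and returns a point of $D$. Its expected total effort must be at most $W$ on every instance. It is *monotone* if the efforts of its successive calls never decrease.

### 2.2 Averaged errors and some basic relations

Put $\theta_j:=\theta(4^j)$, so that $\theta_{-1}=L$, and let $S_I:=\sum_{j=0}^{I+1}2^j\theta_{j-1}$ for integers $I\ge0$.

**Lemma 3** *The functions $\Phi$ and $\Psi$ are continuous and nonincreasing, and $\sqrt b\,\Phi(b)$ and $\sqrt b\,\Psi(b)$ are nondecreasing. Moreover,*

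$$\max\{\theta(b),\,L\min(1,b^{-1/2})\}\le\Phi(b)\le\Psi(b)\le L,$$

$$\sqrt b\,\Phi(b)\le S_I\le4\cdot2^I\Phi(4^I)\quad\text{for }b\le4^{I+1}.\tag{4}$$

*Proof* The monotonicity claims follow from (2) and the identity $\sqrt b\,\Phi(b)=\int_0^{\sqrt b}\theta(u^2)\,du$. Together they imply continuity. The first chain of inequalities follows from (2), splitting the integral at $s=\sqrt{w/b}$ to compare $\Phi$ with $\Psi$. Splitting at the powers of two gives

$$\int_0^{2^{I+1}}\theta(u^2)\,du\le L+\sum_{j=0}^I2^j\theta_j,\qquad \int_0^{2^I}\theta(u^2)\,du\ge L+\sum_{j=1}^I2^{j-1}\theta_j .$$

Since $\theta_0\le L$, these imply (4). □

For $T>0$, define

$$\gamma(T):=\sqrt{\rho\Delta/T},\ \ r(T):=\gamma(T)/\rho\ \text{ in (WC)},\qquad \gamma(T):=\Delta/(rT),\ \ r(T):=r\ \text{ in (RL)}.$$

In both settings,

$$\Delta=T\gamma(T)\,r(T).\tag{5}$$

By Lemma 3, the equation $\gamma(T)=\Phi(W/T)$ has a unique solution $T_\Phi$. We put $\varepsilon_\Phi:=\gamma(T_\Phi)$, and define $T_\Psi$ and $\varepsilon_\Psi$ in the same way.

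### 2.3 Cycles

A *cycle* has a center $\hat x\in D$, a radius $r=r(T)$ and a parameter $\kappa\in(0,1]$. Let $X:=D\cap B_r(\hat x)$ and $y^1=z^1=\hat x$.

Step $i$ of the cycle has a weight $\omega^i>0$, determined by the past, with $\sum_{l\le i}\omega^l\le1$. Draw $\zeta^i\in X$ and $u^i\in[0,1]$ uniformly and independently, and set

$$\tilde y^i:=(1-\kappa)y^i+\kappa\zeta^i,\qquad z^{i+1}:=z^i+\omega^i(\tilde y^i-\hat x),$$

$$x^i:=\tilde y^i\ \text{ in (WC)},\qquad x^i:=z^i+u^i(z^{i+1}-z^i)\ \text{ in (RL)}.\tag{6}$$

All these points lie in $X$. From calls at $x^i$, form a vector $G^i$, and set

$$y^{i+1}:=P_X\Big(y^i-\frac{r\,\omega^iG^i}{Q^i}\Big),\qquad Q^i:=\Big(\sum_{l\le i}|\omega^lG^l|^2\Big)^{1/2},\tag{7}$$

with $y^{i+1}=y^i$ if $Q^i=0$.

The cycle is *completed* when its weights sum to one. It then yields the point $\hat x^+:=\sum_i\omega^i\tilde y^i$, which is the last $z^{i+1}$. A cycle may also be *interrupted* before any step, on the basis of the past.

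The second choice in (6) is the online-to-nonconvex conversion of [6]. The stepsize in (7) is the scalar version of that in [10].

## 3 Algorithm statement

The method calls the oracle at the same point with efforts $1,4,16,\dots$, and stops at a random level. It keeps a record $m_j$ of the largest disagreement seen between consecutive answers from level $j-1$ upwards. These records replace the unknown $\theta$. They determine both the sampling probabilities and the length of the cycles.

**Algorithm 4** (*Multilevel Method for Unknown Errors*) The data are $D$, $x^0$, $L$, $\Delta$, $W$, and $\rho$ or $r$. If $W<36$, return $x^0$.

**Step 0 (initialization)**
Let $J$ be the largest integer with $36\cdot4^J\le W$, and let $\kappa:=2^{-J}$. For $0\le I\le J$, put $T_I:=4^{J-I}$ and $\gamma_I:=\gamma(T_I)$. Set $m_1=\dots=m_{J+1}=0$, the phase $I=0$, and $\hat x=x^0$.

**Step 1 (stopping test and new cycle)**
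If the masses of all previous cycles sum to at least one, stop. Return the center of a completed cycle, drawn with probability proportional to its mass.
Otherwise, open a cycle with center $\hat x$, radius $r(T_I)$ and *mass* $1/T_I$, and set $i=1$.

**Step 2 (phase test)**
Compute $\hat S:=L+\sum_{j=1}^{I+1}2^jm_j$. If $I<J$ and $\hat S>8\cdot2^I\gamma_I$, interrupt the cycle, increase $I$ by one, reset $\hat x:=x^0$, and go to Step 1.

**Step 3 (calls)**
Take $\omega^i:=\min\{\hat S/(4^IL),\ 1-\sum_{l<i}\omega^l\}$ and compute $x^i$ by (6). Put $p_0:=1$ and

$$p_j:=\frac{2^{-j}}{10L}\Big(m_j\,1_{\{j\le I\}}+2^{-J}\hat S\Big),\qquad 1\le j\le J.\tag{8}$$

Call the oracle at $x^i$ with effort $1$, obtaining $g_0$. After obtaining $g_{j-1}$, with $j\le J$, continue with probability $p_j/p_{j-1}$, calling at $x^i$ with effort $4^j$ to obtain $g_j$. Let $\bar\jmath$ be the last level called, and put $d_j:=g_j-g_{j-1}$.

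**Step 4 (update and loop)**
Set

$$G^i:=g_0+\sum_{j=1}^{\min(I,\bar\jmath)}\frac{P_{B_{m_j}(0)}(d_j)}{p_j}$$

and compute $y^{i+1}$ by (7). For $1\le j\le\bar\jmath$, replace $m_j$ by $\max\{m_j,|d_j|,\dots,|d_{\bar\jmath}|\}$.
If the cycle is completed, set $\hat x:=\hat x^+$ and go to Step 1. Otherwise, increase $i$ by one and go to Step 2. □

*Remark 1 (The role of the levels above $I$)* These levels do not enter $G^i$. They are sampled at a low rate in order to discover a bias that the cheaper levels cannot reveal. Clipping at a running maximum is borrowed from online learning [5].

## 4 Convergence properties

### 4.1 General relations for a cycle

Let $\mathbb E_i$ denote expectation given everything up to the choice of $x^i$. Given the past, $x^i$ has a density, so almost surely $\partial f(x^i)=\{\nabla f(x^i)\}$. Put $\beta^i:=\nabla f(x^i)-\mathbb E_iG^i$.

**Lemma 5** *Consider a cycle of radius $r=r(T)$, with a bounded number of steps and bounded $G^i$. There is a random variable $Z\ge0$ such that, conditionally on the past at the opening of the cycle,*

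$$\mathbb EZ\le7\Big(\mathbb E\sum_i(\omega^i)^2\big(|G^i|^2+L^2\big)\Big)^{1/2}+2\,\mathbb E\sum_i\omega^i|\beta^i|+2L\kappa,\tag{9}$$

*and such that, whenever the cycle is completed,*

$$\mathcal S(\hat x)\le\frac4r\big(f(\hat x)-f(\hat x^+)\big)+4Z+12\gamma(T).\tag{10}$$

*Proof* Let $\nu^i:=\mathbb E_iG^i-G^i$. In (WC) let $\chi^i:=0$. In (RL) let

$$\chi^i:=\omega^i\langle\nabla f(x^i),\tilde y^i-\hat x\rangle-f(z^{i+1})+f(z^i).$$

By Fubini's theorem, almost surely $f$ is differentiable at almost every point of $[z^i,z^{i+1}]$. Hence $\chi^i$ has mean zero over $u^i$. Also $|\chi^i|\le2Lr\omega^i$.

Let $Q$ be the last $Q^i$ (zero if there is no step), and define

$$Z_0:=3Q+2\sum_i\omega^i|\beta^i|+\Big|\sum_i\omega^i\nu^i\Big|+\frac1r\Big|\sum_i\omega^i\langle\nu^i,y^i-\hat x\rangle\Big|+2L\kappa,\qquad Z:=Z_0+\frac1r\Big|\sum_i\chi^i\Big|.$$

The three sums involving $\nu^i$ and $\chi^i$ are stopped martingales. Orthogonality of their increments and Jensen's inequality give (9).

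Let $y\in X$. If $Q^i>0$, nonexpansiveness of the projection in (7) gives

$$\omega^i\langle G^i,y^i-y\rangle\le\frac{Q^i}{2r}\big(|y^i-y|^2-|y^{i+1}-y|^2\big)+r(Q^i-Q^{i-1}).$$

Since $Q^i$ is nondecreasing and $X$ has diameter at most $2r$, these terms sum to at most $3rQ$. Using $\nabla f(x^i)=G^i+\beta^i+\nu^i$ and $|\tilde y^i-y^i|\le2r\kappa$, we obtain

$$\sum_i\omega^i\langle\nabla f(x^i),\tilde y^i-y\rangle\le rZ_0\quad\text{for all }y\in X.\tag{11}$$

Suppose now that the cycle is completed. In (RL), the vector $g:=\sum_i\omega^i\nabla f(x^i)$ belongs to $\partial_rf(\hat x)$. By (11) and the definition of $\chi^i$,

$$\langle g,\hat x-y\rangle\le f(\hat x)-f(\hat x^+)+rZ\quad\text{for all }y\in X.$$

The right-hand side is nonnegative (take $y=\hat x$), so (10) follows.

In (WC), weak convexity gives

$$f(\hat x^+)\le\sum_i\omega^if(\tilde y^i)+\tfrac12\rho r^2,\qquad f(\tilde y^i)\le f(y)+\langle\nabla f(\tilde y^i),\tilde y^i-y\rangle+2\rho r^2 .$$

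With (11), this yields $f(\hat x^+)\le\min_Xf+rZ+\frac52\rho r^2$.

Let $\bar x:=\operatorname{prox}(\hat x)$. The function $f+\rho|\cdot-\hat x|^2$ is $\rho$-strongly convex, so it decreases by at least $\frac\rho2|\bar x-\hat x|^2$ from $\hat x$ to $\bar x$. If $|\bar x-\hat x|\ge r$, convexity along this segment gives $\min_Xf\le f(\hat x)-r\mathcal S(\hat x)/4$. Thus in all cases

$$\mathcal S(\hat x)\le2\rho r+\frac4r\big(f(\hat x)-\min_Xf\big).$$

As $\rho r=\gamma(T)$, we obtain (10). □

### 4.2 Unknown errors

**Theorem 6** (Upper bound for every profile) *In either setting and for every error profile, Algorithm 4 is a method with budget $W$, and its output $x$ satisfies*

$$\mathbb E\,\mathcal S(x)\le C\inf_{T\ge1}\{\gamma(T)+\Phi(W/T)\}.$$

*In particular, $\mathbb E\,\mathcal S(x)\le C\varepsilon_\Phi$ if $T_\Phi\ge1$.*

*Proof* If $W<36$, then $\Phi(W/T)\ge L/6$ and there is nothing to prove. Assume that $W\ge36$.

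*Effort.* Almost surely, all answers at $x^i$ approximate the same vector $\nabla f(x^i)$. The records are therefore nonincreasing in $j$ and satisfy $m_j\le2\theta_{j-1}$. By (4),

$$L\le\hat S\le2S_I\le8\cdot2^I\Phi(4^I)\le8\cdot2^IL.\tag{12}$$

Hence $0<p_j\le p_{j-1}$, and level $j$ is called with probability $p_j$. The expected effort of a step is

$$\sum_{j=0}^J4^jp_j\le1+\frac{3\hat S}{10L}\le\frac{2\hat S}L .\tag{13}$$

The numbers $\hat S/(4^IL)$ lie in $[4^{-I},8]$. So a cycle has at most $4^I$ steps, and these numbers sum to at most $9$ over the cycle. The expected effort of a cycle is thus at most $18\cdot4^I$, which is $18\cdot4^J$ times its mass. The total mass is less than $2$, so the expected total effort is at most $W$.

At most one cycle is interrupted in each phase $I<J$, and none in phase $J$. The interrupted cycles have total mass at most $1/3$, so the completed ones have total mass at least $2/3$.

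*The last phase.* Let $I^*$ be the least $I$ such that $I=J$ or $\Phi(4^I)\le\gamma_I$. Put

$$\varepsilon^*:=\gamma_{I^*}+\Phi(4^{I^*}).$$

By (12), the phase never exceeds $I^*$. Note that $2\gamma_I\le\gamma_{I+1}\le4\gamma_I$. Whenever Step 3 is executed we have $\hat S\le8\cdot2^I\varepsilon^*$: by the phase test if $I<J$, and by (12) if $I=J$.

*Second moments.* By (8), the $j$-th term in $G^i$ has norm at most $10L\,2^j$. Thus $|G^i|\le22L\,2^{\bar\jmath}$. Since $4^{\bar\jmath}$ is at most the effort of the step, (13) gives $\mathbb E_i|G^i|^2\le CL\hat S$. Therefore

$$\omega^i\big(\mathbb E_i|G^i|^2+L^2\big)\le C\hat S^2/4^I\le C(\varepsilon^*)^2 .$$

The weights of a cycle sum to at most one, so the first term in (9) is at most $C\varepsilon^*$. The last term is at most $2L2^{-J}\le2\Phi(4^J)\le2\varepsilon^*$.

*Bias.* Fix a step. Let $v_j:=1_{\{j\le\bar\jmath\}}/p_j$, and let $\epsilon_j:=g_j-\nabla f(x^i)$. Quantities belonging to levels that were not called are read as zero. The vector $\hat G:=g_0+\sum_{j=1}^{I^*}v_jd_j$ satisfies

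$$\hat G-\nabla f(x^i)=\sum_{j<I^*}(v_j-v_{j+1})\epsilon_j+v_{I^*}\epsilon_{I^*}.$$

The decision to call level $j+1$ is drawn after $\epsilon_j$ is fixed, so each term of the sum has mean zero. Since $\mathbb E_iv_j=1$, we get $|\mathbb E_i\hat G-\nabla f(x^i)|\le\theta_{I^*}\le\varepsilon^*$.

Let $\iota_j$ be the increase of $m_j$ in this step, so that $|d_j|\le m_j+\iota_j$. Then

$$|\hat G-G^i|\le\sum_{j=1}^{I^*}v_j\iota_j+\sum_{I<j\le I^*}v_jm_j .$$

If $I<I^*$, the phase test gives $m_{I+1}\le4\gamma_I$. The last sum then has mean at most $4(I^*-I)\gamma_I\le2\gamma_{I^*}$. Hence

$$|\beta^i|\le3\varepsilon^*+\mathbb E_i\sum_{j=1}^{I^*}v_j\iota_j .$$

By (8), $\omega^iv_j/T_I\le10\cdot2^{j-J}$. Over the whole run, the increments of $m_j$ sum to at most $2\theta_{j-1}$. Summing over all steps of all cycles and using (4), we obtain

$$\mathbb E\sum\frac{\omega^i|\beta^i|}{T_I}\le6\varepsilon^*+20\cdot2^{-J}S_{I^*}\le C\varepsilon^* .$$

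Together with the preceding estimates and (9), this gives $\mathbb E\sum_{\rm cycles}Z/T_I\le C\varepsilon^*$.

*Summation.* Multiply (10) by the mass and sum over the completed cycles. Within phase $I$ these cycles are consecutive and start from $x^0$. Their function differences therefore telescope, and by (5) they contribute at most $4\Delta/(T_I\,r(T_I))=4\gamma_I$. Since $\sum_{I\le I^*}\gamma_I\le2\gamma_{I^*}$ and the completed mass is at least $2/3$, we conclude that $\mathbb E\,\mathcal S(x)\le C\varepsilon^*$.

*Comparison.* We claim that $\varepsilon^*\le5(\gamma_I+\Phi(4^I))$ for every $I\le J$. For $I\ge I^*$ this follows from the definition of $I^*$. For $I<I^*$, use $\Phi(4^{I^*})\le\Phi(4^I)$ and

$$\gamma_{I^*}\le4\gamma_{I^*-1}<4\Phi(4^{I^*-1})\le4\Phi(4^I).$$

Now let $T\ge1$. If $T>4^J$, then $W/T<144$, so $\Phi(W/T)\ge L/12$ and the required bound is trivial. Otherwise choose $I$ with $T\le T_I<4T$. Then $\gamma_I\le\gamma(T)$ and $4^I\ge W/(576T)$. Lemma 3 gives $\Phi(4^I)\le24\Phi(W/T)$, which completes the proof. □

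### 4.3 Constant effort

**Theorem 7** (Upper bound with one level of accuracy) *Let $\theta$ be known and $T_\Psi\ge1$. There is a method with budget $W$ that makes all its calls with the same effort and achieves $\mathbb E\,\mathcal S(x)\le C\varepsilon_\Psi$. In (WC) it can be taken deterministic.*

*Proof* Write $T=T_\Psi$, $\varepsilon=\varepsilon_\Psi$ and $b=W/T$. If $b<1$, then $\varepsilon=L$ and $x^0$ will do.

Otherwise there is $w\in[1,b]$ with $\theta(w)+L\sqrt{w/b}\le2\varepsilon$. Indeed, take $w=1$ if $\varepsilon=L$, and a near-minimizer in (2) if not. Let $K:=\lfloor T\rfloor$ and $N:=\lfloor b/w\rfloor$. Then $KNw\le W$ and $\theta(w)+L/\sqrt N\le C\varepsilon$.

Run $K$ consecutive cycles of radius $r(T)$, starting from $x^0$. Take $\omega^i=\kappa=1/N$, and let $G^i$ be the answer to one call with effort $w$. By (9), $\mathbb EZ\le C\varepsilon$. By (10) and (5), a uniformly drawn center has the required property.

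For a deterministic method in (WC), we use an inexact proximal point scheme as in [8]. Given a center $\hat x$, let $\bar x:=\operatorname{prox}(\hat x)$ and $X:=D\cap B_{L/(2\rho)}(\hat x)$, so that $\bar x\in X$. Starting from $y^1=\hat x$, and with $g^i$ the answer at $y^i$, iterate

$$y^{i+1}=P_X\big(y^i-t_i(g^i+2\rho(y^i-\hat x))\big),\qquad t_i=\frac2{\rho(i+1)},\qquad i\le N .$$

The next center is $\hat x^+:=y^{N+1}$. Strong convexity of $f+\rho|\cdot-\hat x|^2$ gives

$$|y^{i+1}-\bar x|^2\le(1-\rho t_i)|y^i-\bar x|^2+t_i\theta(w)^2/\rho+9L^2t_i^2 .$$

Subtract $\theta(w)^2/\rho^2$, multiply by $i(i+1)$, and sum. The result is

$$|\hat x^+-\bar x|^2\le E^2:=\frac1{\rho^2}\Big(\theta(w)^2+\frac{36L^2}{N+1}\Big)\le\frac{C\varepsilon^2}{\rho^2}.$$

The envelope $\varphi(x):=\min_{y\in D}\{f(y)+\rho|y-x|^2\}$ satisfies

$$\varphi(\hat x^+)\le f(\bar x)+\rho|\bar x-\hat x^+|^2\le\varphi(\hat x)-\rho|\bar x-\hat x|^2+\rho E^2 .$$

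So one of the first $K$ centers has $|\bar x-\hat x|^2\le\Delta/(\rho K)+E^2$. Return the center with the shortest step $|\hat x^+-\hat x|$. It satisfies $|\bar x-\hat x|\le\sqrt{\Delta/(\rho K)}+3E\le C\varepsilon/\rho$. □

## 5 Lower bounds

The hard instances reveal their directions one at a time, as in [4, 17, 18, 19]. In the chain below, only one term of a subgradient involves a new direction. An inexact oracle can delete that term and report the rest exactly.

### 5.1 A chain and two auxiliary results

Fix integers $K,k\ge1$, and put

$$d:=(K+1)k,\qquad \tau:=\tfrac18k^{-3/2},\qquad \ell:=4\sqrt{K+k}.$$

Let $H(t)=t^2/2$ for $0\le t\le\ell$, and $H(t)=\ell t-\ell^2/2$ for $t\ge\ell$. For $z\in\mathbb R^d$, with positive parts taken componentwise, let

$$\xi(z):=(z-\tau\mathbf 1)^+,\qquad\sigma(z):=(k^{-1/2}\mathbf 1-z)^+,\qquad\mu(z):=(-z-\tau\mathbf 1)^+ .$$

A subscript $>i$, $<i$ or $\Lambda$ keeps the indicated coordinates and sets the others to zero. For $a\in[0,\sqrt k]^d$, define

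$$h_i(z):=-a_iz_i-\frac ik-H(|\xi(z)_{>i}|)+H(|\sigma(z)_{<i}|),$$

$$F_a(z):=\max\{-K-2,\,h_1(z),\dots,h_d(z)\}+|\mu(z)|.$$

The *selected subgradient* of $F_a$ is the sum of two vectors. The first is the gradient of the first $h_i$ attaining the maximum, or zero if there is none. The second is $-\mu/|\mu|$, or zero if $\mu=0$. The term $-a_ie_i$, where $e_i$ is the $i$-th unit vector, is called its *linear part*.

**Lemma 8** *The following hold.*

*(i) $F_a$ is $1$-weakly convex and $10\sqrt{K+k}$-Lipschitz, with $F_a(0)<0$ and $F_a\ge-K-2$. Every $g\in\partial F_a(z)$ satisfies $g\le0$ and $\langle g,z\rangle\ge F_a(z)-M$, where $M$ depends only on $K$ and $k$.*

*(ii) If $|z_j|\le\tau$ for all $j>m$, then the selected index is at most $m+1$. Apart from its linear part, the selected subgradient is supported in $\{1,\dots,m\}$.*

*(iii) If $|z_j|\le\tau$ for all $j>Kk$, there are a vector $v\ge0$ with $|v|\le1$ and a set $\Lambda$ of at most $2k$ indices, both independent of $a$, with the following property. If $a_i=\sqrt k$ for all $i\in\Lambda$, the value $a_1=1$ also being allowed, then*

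$$\langle g,v\rangle\le-1/40\quad\text{for all }y\in B_{1/8}(z)\text{ and }g\in\partial F_a(y).$$

*Proof* We begin with (ii). For $i>m$ we have $\xi_{>i}=0$. The function $t\mapsto H(\sqrt t)$ has slope at most $1/2$, so

$$h_{i+1}(z)-h_i(z)\le2\sqrt k\,\tau-\frac1k+\frac12\big(k^{-1/2}+\tau\big)^2\le\frac1k\Big(\frac14-1+\frac{81}{128}\Big)<0 .$$

Thus a maximizing index satisfies $i\le m+1$. The vectors $\xi$, $\mu$ and $\sigma_{<i}$ are then supported in $\{1,\dots,m\}$.

(i) Each of the two terms $H(|\cdot|)$ is the Moreau envelope of $\ell$ times the distance to a convex set. Each is therefore convex, with a $1$-Lipschitz gradient of norm at most $\ell$. Explicitly,

$$-\nabla h_i=a_ie_i+\min\Big\{1,\frac{\ell}{|\xi_{>i}|}\Big\}\xi_{>i}+\min\Big\{1,\frac{\ell}{|\sigma_{<i}|}\Big\}\sigma_{<i}\ \ge0.\tag{14}$$

The term $|\mu|$ is the distance to $\{z\ge-\tau\mathbf 1\}$. So $F_a$ is $1$-weakly convex, and $\partial F_a$ is the convex hull of the active gradients plus $\partial|\mu|$. This gives the sign of $g$ and the Lipschitz bound $\sqrt k+2\ell+1$. By (ii) with $m=0$, $F_a(0)=-1/k$.

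Every convex term $\varphi$ of $F_a$ satisfies $\langle g,z\rangle\ge\varphi(z)-\varphi(0)$ for $g\in\partial\varphi(z)$. The remaining term is $-\varphi$ with $\varphi=H(|\xi_{>i}|)$, and

$$\langle\nabla\varphi(z),z\rangle\le\varphi(z)+\ell^2/2+\tau\ell\sqrt d .$$

Adding these inequalities gives the last claim of (i).

(iii) If $|\mu(z)|\ge1$, take $v=\mu(z)/|\mu(z)|$ and $\Lambda=\emptyset$. The term $|\mu|$ then contributes at most $-7/9$ to $\langle g,v\rangle$, and the other terms contribute at most zero.

Suppose that $|\mu(z)|<1$, and let $y\in B_{1/8}(z)$. Then $y\ge-\frac54\mathbf 1$, and

$$|\sigma(y)|\le\tfrac98\big(1+\sqrt{K+1}\big)\le3\sqrt K\le\ell .$$

Some index $i>Kk$ has $|y_i-z_i|\le1/(8\sqrt k)$. For this index,

$$h_i(y)\ge-\tfrac14-(K+1)-\tfrac1{128}>-K-2 .$$

So the constant piece is inactive at $y$. Every active index $i$ satisfies

$$H(|\xi(y)_{>i}|)\le K+2+\tfrac54\sqrt k+\tfrac92K\le8(K+k)=H(\ell).$$

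For active indices, (14) therefore reads $-\nabla h_i(y)=a_ie_i+\xi(y)_{>i}+\sigma(y)_{<i}$.

Split $\{1,\dots,d\}$ into consecutive groups $\Lambda_1,\dots,\Lambda_{K+1}$ of $k$ indices, and put $\Lambda_0=\emptyset$. Let $t\ge1$ be the first index with $|\xi(z)_{\Lambda_t}|\le1/4$. It exists because the last group qualifies. Since $\sigma+\xi\ge(k^{-1/2}-\tau)\mathbf 1$, we have $|\sigma(z)_{\Lambda_t}|\ge5/8$.

Let $v_1$ and $v_2$ be the unit vectors along $\sigma(z)_{\Lambda_t}$ and $\xi(z)_{\Lambda_{t-1}}$, with $v_2=0$ if $t=1$. Put

$$\Lambda:=\Lambda_{t-1}\cup\Lambda_t,\qquad v:=\tfrac15\big(v_1+v_2+k^{-1/2}\mathbf 1_\Lambda+e_1\big).$$

Then $v\ge0$ and $|v|\le1$. Recall that $\xi$ and $\sigma$ are $1$-Lipschitz. For an active index $i$ there are three cases.

- If $i$ comes after $\Lambda$, then $\langle-\nabla h_i(y),v_1\rangle\ge\frac58-\frac18$.
- If $i$ comes before $\Lambda$, then $\langle-\nabla h_i(y),v_2\rangle\ge\frac14-\frac18$.
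- If $i\in\Lambda$, then $\langle-\nabla h_i(y),k^{-1/2}\mathbf 1_\Lambda+e_1\rangle\ge1$.

All remaining products are nonnegative, and the claim follows. □

The next lemma converts a common descent direction into a bound on $\mathcal S$.

**Lemma 9** *Let $D=B_R(0)$ and $0<\eta\le\gamma(T)$, and write $r=r(T)$. Assume that $\langle g,y\rangle\ge-M'$ for all $y$ and all $g\in\partial f(y)$, where $M'\ge0$, and that $R\ge\max\{r,(M'+Lr)/\eta\}$. Let $x\in D$ and $|v|\le1$ satisfy $\langle g,v\rangle\le-2\eta$ for all $g\in\partial_rf(x)$. Then $\mathcal S(x)\ge\eta/2$.*

*Proof* In (RL), every $g\in\partial_rf(x)$ satisfies $\langle g,x\rangle\ge-M'-Lr$, and hence $\langle g,v-x/R\rangle\le-\eta$. The point $x+\frac r2(v-x/R)$ lies in $D\cap B_r(x)$, which gives the claim.

In (WC), let $\bar x:=\operatorname{prox}(x)$. If $|\bar x-x|>r$, then $\mathcal S(x)>2\gamma(T)$. Otherwise, optimality gives $g\in\partial f(\bar x)$ with $\langle g+2\rho(\bar x-x),Rv-\bar x\rangle\ge0$. Therefore $\eta\le-\langle g,v-\bar x/R\rangle\le2\mathcal S(x)$. □

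We also need a version of the random rotation argument of [4, 25] in which all inner products are disclosed.

**Lemma 10** *Let $U$ be uniformly distributed among the $n\times d$ matrices with orthonormal columns. In each of at most $n_0$ rounds, a player selects $x\in B_R(0)$, is told $U^\top x$, and may then look at some columns of $U$. All choices are measurable functions of what has been seen. Given $\tau'>0$, the following holds with probability at least $3/4$ when $n$ is large enough in terms of $d,n_0,R,\tau'$: every selected point $x$ satisfies $|\langle u,x\rangle|\le\tau'$ for all columns $u$ not seen before its selection.*

*Proof* Let $V$ be the span of the points selected and the columns seen so far. Given the observations, the law of $U$ is invariant under the orthogonal maps that fix $V$ pointwise. This follows by induction. Once $x\in V$, the observation $U^\top x$ is invariant under these maps. Conditioning on a column preserves invariance under its stabilizer.

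Consider

$$Y:=\|P_VU\|_F^2-\#\{\text{columns seen}\}=\sum_{u\text{ not seen}}|P_Vu|^2 .$$

Looking at a column adds at most one dimension to $V$. This raises $\|P_VU\|_F^2$ by at most one, so $Y$ does not increase.

Selecting a point adds to $V$ at most one unit vector $v\perp V$, which is determined by the past. This raises $Y$ by $|U^\top v|^2$. By invariance, the conditional mean of this increase is at most $d/(n-\dim V)$.

Thus $\mathbb E\max Y\le n_0d/(n-n_0-d)$. Just after $x$ is selected, each unseen column satisfies $|\langle u,x\rangle|\le R\sqrt Y$. Markov's inequality finishes the proof. □

In the rest of this section, $(T,\varepsilon)$ stands for $(T_\Phi,\varepsilon_\Phi)$ or $(T_\Psi,\varepsilon_\Psi)$, and we assume that

$$1\le T\le L^2/\varepsilon^2.\tag{15}$$

In (WC) this means $\varepsilon^2\le\rho\Delta\le L^2$. In (RL) it means $r\varepsilon\le\Delta\le rL^2/\varepsilon$. We put

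$$b:=W/T,\qquad K:=\lceil T\rceil,\qquad\delta:=\varepsilon/128,\qquad\lambda:=32\,r(T).$$

Note that $b\ge1$. Indeed, $b<1$ would give $\varepsilon=L$, and then $T=1$ by (15). By (5),

$$\lambda\delta(K+2)\le\Delta,\qquad\text{and in (WC)}\quad\delta/\lambda\le\rho.\tag{16}$$

The instances have $x^0=0$ and $D=B_R(0)$. The radius $R$ is large enough for Lemma 9 with $\eta=\delta/320$. By Lemma 8(i), the constant $M'$, and hence $R$, can be chosen independently of the dimension and of the hidden data.

### 5.2 Arbitrary methods

**Theorem 11** (Optimality of Algorithm 4) *In either setting, let $\theta$ be any error profile, and let $(T_\Phi,\varepsilon_\Phi)$ satisfy (15). For every method with budget $W$, even one that knows $\theta$, there is an instance with exact function values on which $\mathbb E\,\mathcal S(x)\ge c\,\varepsilon_\Phi$.*

*Proof* *The instance.* We use one chain for each level of accuracy. Choose $J$ with $4^J\le b<4^{J+1}$, and put

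$$\vartheta_j:=(\theta_{j-1}^2-\theta_j^2)^{1/2}\quad(0\le j\le J),\qquad\vartheta_{J+1}:=\theta_J .$$

Then $\sum_{j\ge i}\vartheta_j^2=\theta_{i-1}^2$, and so $\theta_{i-1}\le\sum_{j\ge i}\vartheta_j$, for $0\le i\le J+1$. By (4),

$$A:=\sum_{j=0}^{J+1}2^j\vartheta_j\ge S_J/2\ge\sqrt b\,\varepsilon/2 .$$

Let $\pi_j:=2^j\vartheta_j/A$ and $k_j:=\lfloor40b\,\pi_j4^{-j}\rfloor$. The numbers $\pi_j$ sum to one, and

$$\delta^2\pi_jk_j\le40b\,\delta^2\vartheta_j^2/A^2\le160(\delta/\varepsilon)^2\vartheta_j^2\le\vartheta_j^2 .\tag{17}$$

For each $j$ with $k_j\ge1$, let $F^j$ be the chain with parameters $K,k_j$ and all coefficients equal to $\sqrt{k_j}$. Split a matrix $U$ as in Lemma 10 into blocks $U_j$ of the corresponding widths, and define

$$f(x):=\lambda\delta\sum_{j:\,k_j\ge1}\pi_jF^j\Big(\frac{U_j^\top x}{\lambda\sqrt{\pi_j}}\Big).$$

Its subgradients are the vectors $\delta\sum_j\sqrt{\pi_j}\,U_jg^j$, with $g^j$ a subgradient of $F^j$.

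The function $f$ is $(\delta/\lambda)$-weakly convex, and by (16) its initial gap is at most $\Delta$. By (15) and (17), its squared Lipschitz constant is at most

$$100\,\delta^2\sum_j\pi_j(K+k_j)\le100(2+160)(\delta/\varepsilon)^2L^2\le L^2 .$$

So $f$ belongs to the class under consideration.

*The oracle.* Say that block $j$ is *visible* to a call if $w>4^{j-1}$. The oracle returns $f(x)$ and the subgradient formed from the selected subgradients of the chains, with the linear parts of the invisible blocks deleted.

Suppose that $4^{i-1}<w\le4^i$. If $i\le J$, then (17) shows that the error is at most $(\sum_{j>i}\vartheta_j^2)^{1/2}=\theta_i\le\theta(w)$. If $i>J$, nothing is deleted. So (3) holds.

*The simulation.* Stop the method just before its total effort would exceed $2W$. On each instance, this changes the run with probability at most $1/2$.

Fix the random seed of the method. The player of Lemma 10 selects the points called by the stopped method, and then its output. After each call, the player looks at the next unseen column, if any, of every visible block. Take $\tau'=\min_j\lambda\sqrt{\pi_j}\,\tau_j$, where $\tau_j$ is the parameter $\tau$ of $F^j$.

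As long as the inequalities of Lemma 10 hold, Lemma 8(ii) lets the player compute the oracle's answers from what has been seen. If an inequality fails, the player quits. Hence, with probability at least $1/4$ over $U$ and the seed, the method is not stopped and all these inequalities hold. We now work on this event.

*Counting.* Let $n_j$ be the number of calls to which block $j$ is visible. For one call, the sum of $4^j$ over the visible blocks is at most $\frac{16}3w$. Thus $\sum_j4^jn_j\le\frac{32}3W$.

Call block $j$ *unfinished* if $n_j<Kk_j$. Every other index $j$, including those with $k_j=0$, satisfies

$$40b\,\pi_j\le4^j(k_j+1)\le4^jn_j/K+4^j .$$

The right-hand sides sum to at most $\frac{32}3b+\frac{16}3b=16b$. So the numbers $\pi_j$ of the unfinished blocks sum to at least $3/5$.

*The output.* At the output $x$, Lemma 8(iii) applies to each unfinished block and gives a vector $v^j$. Put

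$$v:=\sum_{j\text{ unfinished}}\sqrt{\pi_j}\,U_jv^j,$$

so that $|v|\le1$. Let $|y-x|\le r(T)=\lambda/32$. For the blocks with $|U_j^\top(y-x)|>\lambda\sqrt{\pi_j}/8$, the numbers $\pi_j$ sum to at most $1/16$. These blocks contribute at most zero to $\langle g,v\rangle$, by Lemma 8(i). Therefore

$$\langle g,v\rangle\le-\frac\delta{40}\Big(\frac35-\frac1{16}\Big)\le-\frac\delta{80}\quad\text{for all }g\in\partial f(y).$$

Lemma 9 gives $\mathcal S(x)\ge\delta/640$. Averaging over $U$, some fixed $U$ satisfies $\mathbb E\,\mathcal S(x)\ge\delta/2560$. □

### 5.3 Monotone methods and deterministic methods

**Theorem 12** (No gain over constant effort) *In either setting, let $\theta$ be any error profile, and let $(T_\Psi,\varepsilon_\Psi)$ satisfy (15). Consider a method with budget $W$ that is monotone or deterministic, and that may know $\theta$. There is an instance with exact function values on which $\mathbb E\,\mathcal S(x)\ge c\,\varepsilon_\Psi$.*

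*Proof* Put $w_0:=b\varepsilon^2/(4L^2)$ and $N:=\lceil8L^2/\varepsilon^2\rceil\le9L^2/\varepsilon^2$. By (2), $\theta(w)\ge\varepsilon/2\ge\delta$ for $w\le w_0$. Say that a call is *accurate* if $w>w_0$. A total effort of $2W$ allows fewer than $KN$ accurate calls.

*Monotone methods.* Take the chain with $k=N$, $a_1=1$, and $a_i=\sqrt N$ for $i>1$. Let

$$f(x):=\lambda\delta F_a(U^\top x/\lambda).$$

Its Lipschitz constant is at most $10\delta\sqrt{K+N}\le L$, and (16) gives the other requirements.

The oracle returns the value and the selected subgradient. It deletes the linear part when the call is not accurate and the selected index is $1$. The error is then $\delta\le\theta(w)$.

Repeat the simulation from the preceding proof, now looking at one new column after each accurate call. By monotonicity, the inaccurate calls all come first. At those calls the selected index is $1$, so no column is needed to answer them. Hence fewer than $KN$ columns are seen, and Lemmas 8(iii) and 9 apply to the output with probability at least $1/4$.

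*Deterministic methods.* We hide a chain among many nearly parallel pieces. This adapts the resisting oracles for finite sums in [11, 25].

Take $k=1$ and coefficient vectors $a^l\in\{0,1\}^{K+1}$, for $l=1,\dots,8N$. For $s\in\mathbb R^{8N}$, with mean $\bar s$, and $x\in\mathbb R^n$, where $n\ge W+K+2$, let

$$f(s,x):=\max_l\Big\{\frac L2(s_l-\bar s)+\lambda\delta F_{a^l}(U^\top x/\lambda)\Big\}.$$

This function is $(\delta/\lambda)$-weakly convex. Its Lipschitz constant is at most $L/2+10\delta\sqrt{K+1}\le L$. Since $\max_l(s_l-\bar s)\ge0$, we have $f\ge-\lambda\delta(K+2)$, while $f(0)<0$. So the initial gap is at most $\Delta$.

By Lemma 8(i), every subgradient $g$ at $(s,x)$ satisfies $\langle g,(s,x)\rangle\ge f(s,x)-\lambda\delta M$. This provides the constant $M'$ for Lemma 9.

The oracle returns the value and the selected subgradient of the first maximizing piece $l$. If the call is not accurate, it deletes the linear part of the chain, with error at most $\delta$.

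We construct the columns $u_t$ of $U$ and the vectors $a^l$ while running the method. In stage $t=1,2,\dots$, the columns and coefficients with indices below $t$ are already fixed. The later columns will be orthogonal to the $x$-parts of all points called so far. The values of all pieces are then known, and they do not depend on the coefficients not yet fixed.

By Lemma 8(ii), the only unknown term in the selected subgradient of piece $l$ is $-\delta a^l_tu_t$. For an inaccurate call this term is deleted. For an accurate call we set $a_t^l:=0$, so that it vanishes.

After $N$ accurate calls the stage ends. We set the remaining coefficients $a_t^l$ to one. We choose a unit vector $u_t$ orthogonal to the previous columns and to the $x$-parts of all points called so far.

Any such partial run extends to a valid instance. So the method stops within its budget, in a stage $t\le K$. Set all remaining coefficients to one, and choose the remaining columns orthogonal also to the $x$-part of the output. All the answers given are those of the resulting fixed oracle.

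At the output, Lemma 8(iii) gives $v$ and a set $\Lambda$ of at most two indices. Let $\mathcal B$ be the set of those $l$ with $a_i^l=0$ for some $i\in\Lambda$. Each stage creates at most $N$ zeros, so $\mathcal B$ contains at most a quarter of the $8N$ pieces. The vector

$$v':=\Big(-\frac\delta{10L}\mathbf 1_{\mathcal B},\ Uv\Big)$$

has norm at most $2$. Let $g$ be a subgradient of piece $l$ at a point within $r(T)$ of the output. Then

$$\langle g,v'\rangle\le\frac\delta{20}\cdot\frac14-\frac\delta{40}\quad\text{if }l\notin\mathcal B,\qquad\langle g,v'\rangle\le-\frac\delta{20}\cdot\frac34\quad\text{if }l\in\mathcal B .$$

Thus $\langle g,v'/2\rangle\le-\delta/160$ for all subgradients of $f$ at such points. Lemma 9 gives $\mathcal S\ge\delta/640$ at the output. □

## 6 Putting the results in perspective

### 6.1 When inexactness is free

Let $\alpha=4$ in (WC) and $\alpha=3$ in (RL). With exact information, the optimal error has order $W^{-1/\alpha}$. We call a method *restricted* if it is monotone or, in (WC), deterministic.

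**Corollary 13** *Fix $L$, $\Delta$, and $\rho$ or $r$. Let $\theta(w)\to0$ as $w\to\infty$. Errors below are worst-case expected errors over all dimensions and feasible sets.*

*(i) An error $O(W^{-1/\alpha})$ is attainable if and only if $\int_1^\infty\theta(w)w^{-1/2}\,dw<\infty$.*

*(ii) It is attainable by restricted methods if and only if $\theta(w)=0$ for some finite $w$.*

*(iii) If $\theta(w)=Lw^{-q}$ for $w\ge1$, the optimal budget for error $\varepsilon$ has the following order as $\varepsilon\to0$.*

| | $0<q<1/2$ | $q=1/2$ | $q>1/2$ |
|---|---|---|---|
| All methods | $\varepsilon^{2-\alpha-1/q}$ | $\varepsilon^{-\alpha}\log^2(1/\varepsilon)$ | $\varepsilon^{-\alpha}$ |
| Restricted methods | $\varepsilon^{-\alpha-1/q}$ | $\varepsilon^{-\alpha-2}$ | $\varepsilon^{-\alpha-1/q}$ |

*Proof* In (WC) with $\rho\Delta>L^2$, we apply the lower bounds with $L^2/\rho$ in place of $\Delta$. This affects only factors that depend on the fixed data.

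As $W\to\infty$, both $\varepsilon_\Phi$ and $\varepsilon_\Psi$ tend to zero. So (15) eventually holds, and $b=W/T\to\infty$. Since $T$ is proportional to $\varepsilon^{2-\alpha}$, the quantity $W\varepsilon^\alpha$ is proportional to $b\varepsilon^2$. Moreover, for $b\ge1$,

$$\sqrt b\,\Phi(b)=L+\frac12\int_1^b\theta(w)w^{-1/2}\,dw,\qquad\sqrt b\,\Psi(b)=\inf_{w>0}\big\{\sqrt b\,\theta(w)+L\sqrt w\big\}.$$

The first expression is bounded exactly when the integral converges. The second is bounded exactly when $\theta$ vanishes somewhere. With Theorems 6, 7, 11 and 12, this proves (i) and (ii).

In (iii), $\Phi(b)$ has order $b^{-q}$, $b^{-1/2}\log b$ or $b^{-1/2}$ in the three cases, and $\Psi(b)$ has order $b^{-q/(2q+1)}$. Solving for $W=Tb$ gives the table. □

Tightening the accuracy steadily along a run is therefore not the optimal use of an inexact oracle. The savings require accurate calls to be interleaved with cheap ones, at places that the errors cannot anticipate.

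### 6.2 Scope of the results

If $\theta(w)=\bar\theta$ for all $w\ge1$, as in [13], then $\Phi(b)$ and $\Psi(b)$ both have order $\bar\theta+L/\sqrt b$ for $b\ge1$. Theorem 6 then gives an expected error of order $\bar\theta$ plus the exact-information rate, with no assumption on the behavior of the iterates. Our constant in front of $\bar\theta$ is larger than the value one in the conditional result of [13].

The lower bounds use a large dimension and a large ball $D$, and better bounds may hold in a fixed dimension. Their dependence on all the constants is established only under (15). For exact information, [18] covers a wider range of $\Delta$.

In (RL) we claim no deterministic upper bound. For general Lipschitz functions, deterministic methods have no dimension-free guarantee even with exact information [15].

The upper bound in Theorem 6 relies on the form of (3), which makes all answers at a generic point approximate one vector. It does not cover oracles that return only $\epsilon$-subgradients, such as those studied in [9, 16]. Finally, Algorithm 4 keeps no cutting-plane model, and we have not tested it numerically.
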